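\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.75in]{geometry}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Minimax Bias in Polynomial Time for One-Sided Bipartite Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a marketplace experiment, treating one buyer can change the outcomes of other buyers who deal with the same sellers. Brennan, Mirrokni and Pouget-Abadie showed that, among balanced cluster designs analyzed by the difference in means, the worst-case bias from this interference is minimized by a balanced graph partition. That partition is NP-hard to find, the known approximations lose a factor that grows with the graph, and the guarantee does not cover other designs. We give a polynomial-time design that measures a reweighted random sample of units and assigns the remaining treatments by a weighted vote. On every graph, its worst-case bias is at most that of the optimal balanced clustering, with no approximation factor. The price is a factor of at most $27$ in the worst-case variance without interference. With a factor of $42$, it matches the bias of the difference in means under \emph{every} design with equal treatment probabilities, clustered or not. For bounded interference, its mean squared error is within a universal constant of the best such design. The results hold for linear and Lipschitz potential outcomes. Under the Small-Set Expansion Hypothesis, no constant-factor guarantee of this kind is possible for the unweighted estimator with treatment probability one half.
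\end{abstract}

\section{Introduction}

A comparison of treated and control units can miss the effect of a full launch when units respond to each other's treatments. This is known as interference, and in marketplaces it is indirect: buyers affect one another through the sellers they share. Brennan, Mirrokni and Pouget-Abadie \cite{BMP} formalized the situation as a \emph{one-sided bipartite experiment}. The $N$ experimental units on one side of a known graph are treated and measured, while the interference units on the other side carry spillovers between them.

Their main result concerns designs that randomize $K$ clusters of equal size. The number of clusters controls the variance. Given $K$, the worst-case bias of the difference in means is proportional to a cut objective $\cH(\cC)$, so the minimizer of $\cH$ is minimax among these designs. Two limitations remain. The minimizer cannot be computed efficiently unless $\mathrm{P}=\mathrm{NP}$, and its optimality is only relative to other balanced clusterings. The choice of $K$ is also left open in \cite{BMP}.

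We remove both limitations at the cost of a constant factor in variance. A design with $K$ clusters has, in the worst case, the precision of about $K$ observations. We therefore measure only a random set of order $K$ \emph{focal} units, and use the treatments of all other units to make the focal exposures as pure as possible. Our main result, Theorem~\ref{thm:main}, shows that such a design has no more bias than the optimal clustering, although it never finds that clustering. With sampling rates chosen by a convex program, the comparison extends to arbitrary designs and to weighted estimators with bounded weights. We then bound the mean squared error, allow unequal treatment fractions, and give a variant that loses almost nothing in variance and a constant factor in bias.

\subsection{Related work}

Graph cluster randomization goes back to Ugander et al.\ \cite{UKBK}. The closest successor to \cite{BMP} is Viviano et al.\ \cite{Viviano}, who characterize the worst-case mean squared error of a clustering under Lipschitz spillovers. They optimize it by a mixed-integer program, or by a semidefinite relaxation whose gap is certified on each instance. Chen et al.\ \cite{Chen} and Thiyageswaran et al.\ \cite{Thiy} optimize the covariance of the assignment and sample by Gaussian rounding. For minimizing $\cH$, the best worst-case guarantee we know is the $O(\sqrt{\log N\log K})$ approximation of Krauthgamer, Naor and Schwartz \cite{KNS}, which allows clusters of twice the nominal size. It too gives up a constant factor in variance. Our factor in the bias is $1$.

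Kandiros, Harshaw and S\"avje \cite{KHS} and Karwa and Airoldi \cite{KA} bound the minimax risk over all designs and estimators when outcomes at different exposures are unrelated. At the other extreme, Harshaw et al.\ \cite{Harshaw} and Borusyak, Hull and Munro \cite{BHM} use an exactly linear model to extrapolate. We follow \cite{BMP} in studying estimators that do not extrapolate, and we claim no optimality against those that do.

Several of our ingredients are known. Focal units come from tests for interference \cite{Aronow,AEI}. Measuring only ``egos'' while their neighbors share their treatment is the ego-cluster design \cite{SJ,LHZ}. Our step of sampling units and thinning them by priority is taken from the conflict graph design of Kandiros et al.\ \cite{KPDH}; see also \cite{KA}. That design resolves every conflict, whereas ours selects a few and settles the others by a vote. The split of a random sum into a head and a tail follows Montgomery-Smith \cite{MS}, and our relaxation is modeled on spreading metrics \cite{ENRS}. Our contribution is the rule for selecting conflicts, together with the proof that it loses nothing in bias on any graph.

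\section{Models and estimators}

An assignment is a vector $Z\in\{-1,1\}^N$, with $1$ denoting treatment. The potential outcomes $Y_i(z)$ are fixed, and the target is $\tau=\frac1N\sum_i\big(Y_i(\one)-Y_i(-\one)\big)$.

\subsection{The exposure model}

Experimental unit $i$ is joined to interference unit $s$ with weight $w_{is}\ge0$, and no vertex is isolated. In \cite{BMP}, each interference unit averages the treatments of its neighbors, and each experimental unit averages the resulting doses. The vector of exposures is thus $e(z)=Pz$, where
\[
P_{ij}=\sum_s\frac{w_{is}}{\sum_{s'}w_{is'}}\,\frac{w_{js}}{\sum_k w_{ks}}.
\]
Our guarantees use only that $P$ is nonnegative with unit row sums, so they also cover ordinary network interference. The objective of \cite{BMP} is $\cH(\cC)=\sum_i\sum_{j\notin\cC(i)}P_{ij}$. For $K\geq 2$ dividing $N$, let $\cH_K^*$ be its minimum over partitions into $K$ equal clusters.

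\subsection{The potential outcome model}

Let $\cM(B,L)$ be the class of potential outcomes such that, for all $i$ and $z$,
\[
|Y_i(\pm\one)|\le B,\qquad |Y_i(z)-Y_i(z_i\one)|\le L\,|e_i(z)-z_i|.
\]
The second condition covers all three models of \cite{BMP}. It holds for linear outcomes $\alpha_i+\beta_iz_i+\gamma_ie_i$ with $|\gamma_i|\le L$, and for outcomes that are $L$-Lipschitz in the exposure. It holds with $L=B'/\Delta$ for outcomes that are unaffected when $|e_i-z_i|<\Delta$ and move by at most $B'$ otherwise. The class $\cM(B,0)$ has no interference.

\subsection{Estimators}

A \emph{procedure} $\cD$ is a joint distribution of an assignment $Z$ and square-integrable weights $\omega\in\R^N$ with
\[
\omega_iZ_i\ge0,\qquad \E\,\omega_i=0,\qquad \E|\omega_i|=1 .
\]
Its estimate is $\widehat\tau=\frac2N\sum_i\omega_iY_i(Z)$. The inverse propensity score estimators of \cite{UKBK} have this form.

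A procedure is \emph{plain} if every unit is treated with the same probability $q\in(0,1)$ and $\omega_i=(Z_i-m)/(1-m^2)$, where $m=2q-1$. The dependence among treatments is arbitrary. If the number of treated units is fixed, a plain procedure computes the difference in means. Otherwise it computes the unadjusted Horvitz--Thompson estimator used in \cite{Viviano,Thiy}.

We evaluate a procedure by two numbers:
\[
\cH(\cD)=\sum_{i,j}P_{ij}\big(1-\E[\omega_iZ_j]\big),\qquad
V(\cD)=\frac1{N^2}\sup_{Y\in\cM(1,0)}\Var\Big(\sum_i\omega_iY_i\Big).
\]
Thus $4B^2V(\cD)$ is the worst-case variance without interference. Also $\cH(\cD)=\E J$, where $J=\sum_i(|\omega_i|-\omega_ie_i)$. Write $R(\cD)$ for the worst-case mean squared error over $\cM(B,L)$. The next lemma extends the bias calculation of \cite{BMP} to all procedures. All proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:bias}
The worst-case absolute bias of $\cD$ over $\cM(B,L)$ is $2L\,\cH(\cD)/N$, and
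\[
4B^2V(\cD)+\Big(\frac{2L}{N}\cH(\cD)\Big)^2\le R(\cD)\le\Big(2B\sqrt{V(\cD)}+\frac{2L}{N}\cH(\cD)+\frac{2L}N\sqrt{\Var J}\Big)^2 .
\]
The bias formula and the lower bound remain valid if only linear outcomes are allowed.
\end{lemma}

For a plain procedure, $\E[\omega_iZ_j]$ is the correlation $X_{ij}$ between $Z_i$ and $Z_j$. Let $\cD(\cC)$ be the design of \cite{BMP}, which treats $qK$ of $K$ equal clusters chosen uniformly. Then $X_{ij}=-1/(K-1)$ across clusters, so
\begin{equation}\label{eq:cluster}
\cH(\cD(\cC))=\frac K{K-1}\cH(\cC),\qquad V(\cD(\cC))\ge\frac1{4q(1-q)K}\ge\frac1K .
\end{equation}
For the variance bound, take constant outcomes $y_i=1$ on $\lfloor K/2\rfloor$ clusters and $y_i=-1$ on the rest. Then $y^\top Xy\ge (K+1)N^2/K^2$.

\section{Experimental design}

We seek the smallest bias $\cH$ at a given level of $V$, by a procedure that can be computed and sampled efficiently.

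\subsection{Limits of the unweighted estimator}

Perfectly balanced partitioning has no finite approximation ratio unless $\mathrm P=\mathrm{NP}$ \cite{AR}. One might hope to avoid this by relaxing balance or by giving up clusters. A theorem of Raghavendra, Steurer and Tulsiani \cite{RST} implies that these changes are not enough.

\begin{proposition}\label{prop:hard}
Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix any $C\ge1$. No polynomial-time algorithm can, for every graph and every $K$, sample from a plain procedure with $q=1/2$, $\cH(\cD)\le C\,\cH_K^*$ and $V(\cD)\le C/K$.
\end{proposition}

We therefore choose the weights together with the assignment.

\subsection{The focal design}

\begin{definition}[Focal design]\label{def:focal}
Fix parameters $W\ge1$ and $n_1,\dots,n_N\ge1$. Put $t=1/(20W)$ and $p_i=t/n_i$, and write $p(A)=\sum_{i\in A}p_i$. The procedure $\cF(n,W)$ has four steps. Ties in the orderings are broken arbitrarily.
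\begin{enumerate}
\item \textbf{Heads.} For each $j$, order the units with $j$ first and the others by nonincreasing $P_{ij}/p_i$. Let $A_j$ be the longest initial segment with $p(A_j)\le5t$. Let $\theta_j$ be the ratio $P_{ij}/p_i$ of the first unit outside $A_j$, or $0$ if there is none. Set $u_{ij}=(P_{ij}/p_i-\theta_j)_+$ for $i\ne j$, and $u_{jj}=\infty$.

\item \textbf{Conflicts.} For $i\ne k$, let $O_{ik}=\sum_j\min(u_{ij},u_{kj})$. For each $i$, order the other units by nonincreasing $O_{ik}$. Let $\Lambda_i$ be the shortest initial segment with $p(\Lambda_i)\ge1/20$, or all other units if there is none. Write $i\sim k$ if $k\in\Lambda_i$ and $i\in\Lambda_k$. Let $U_i=\{k:k\sim i,\ p_k\le p_i\}$.

\item \textbf{Focal units.} Put each $i$ in a set $S$ independently with probability $p_i$, and draw independent fair signs $\xi_1,\dots,\xi_N$. Let
\[
F=\{i\in S:S\cap U_i=\emptyset\},\qquad f_i=\P(i\in F)=p_i\prod_{k\in U_i}(1-p_k),\qquad \omega_i=\frac{\xi_i\one\{i\in F\}}{f_i}.
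\]

\item \textbf{Treatment.} Set $Z_j=\xi_j$ for $j\in F$. For $j\notin F$, set $Z_j=\sign\big(\sum_i\omega_iP_{ij}\big)$, using $\xi_j$ if the sum is zero.
\end{enumerate}
\end{definition}

The head $A_j$ contains the units that depend most on $Z_j$. The overlap $O_{ik}$ measures how much $i$ and $k$ compete for the same treatments, and conflicting units are never both measured.

\begin{theorem}\label{thm:main}
The following hold on every bipartite graph.
\begin{enumerate}
\item[(a)] The focal design $\cF$ with $W=1$ and $n_i=N/K$ is computed from $P$ in $O(N^3)$ arithmetic operations, and
\[
\cH(\cF)\le\cH_K^*,\qquad V(\cF)\le 27/K .
\]
\item[(b)] Given $v\ge1/N$ and $\varepsilon>0$, one can find a focal design $\cF$ with
\[
\cH(\cF)\le\inf\{\cH(\cD):\cD\text{ plain},\ V(\cD)\le v\}+\varepsilon,\qquad V(\cF)\le42\,v,
\]
in time polynomial in the input size and $\log(1/\varepsilon)$.
\item[(c)] Given also $W\ge1$, the conclusion of (b) holds with the infimum taken over all procedures with $V(\cD)\le v$ and $\max_i|\omega_i|\le W$, and with $334W$ in place of $42$.
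\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:bias} and \eqref{eq:cluster}, the design in (a) has no more worst-case bias than the minimax design of \cite{BMP}, and it needs neither $B$ nor $L$. Part (b) covers unbalanced, randomized and correlated clusterings, as well as Gaussian rounding. Part (c) adds inverse propensity score estimators whose propensities are at least $1/(2W)$. In each part the focal design is allowed more variance than its competitors. We have not optimized the constants.

\subsection{A convex relaxation of $\cH$}

The theorem is proved by placing a convex program between the focal design and its competitors.

\begin{definition}\label{def:feasible}
Let $x\in[0,1]^{N\times N}$ have zero diagonal, and let $n\in[1,\infty)^N$. Put $c_{ik}=\max_j\big(1-W(x_{ij}+x_{kj})\big)_+$. The pair $(x,n)$ is \emph{$W$-feasible} if
\begin{equation}\label{eq:feas}
\sum_i\frac{(1-x_{ij})^2}{n_i}\le1\quad\text{for all }j,\qquad\qquad
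\sum_{k\ne i}\frac{c_{ik}^2}{n_k}\le W\quad\text{for all }i.
\end{equation}
Its value is $\cH(x)=\sum_{i,j}P_{ij}x_{ij}$.
\end{definition}

\textbf{Clusterings as feasible pairs.} Given a partition $\cC$, let $x_{ij}$ indicate that $i$ and $j$ are separated, and let $n_i=|\cC(i)|$. For $W=1$ we get $c_{ik}=1-x_{ik}$, so the pair is $1$-feasible with value $\cH(\cC)$.

\textbf{Procedures as feasible pairs.} For a general procedure, $x_{ij}$ measures the disagreement between $\omega_i$ and $Z_j$, and $n_i$ acts as an effective cluster size.

\begin{lemma}\label{lem:relax}
For every plain procedure $\cD$ there is a $1$-feasible pair with $\cH(x)\le\cH(\cD)$ and $\sum_in_i\le\frac\pi2N^2V(\cD)$. For every procedure with $\max_i|\omega_i|\le W$ there is a $W$-feasible pair with $\cH(x)\le\cH(\cD)$ and $\sum_in_i\le4\pi N^2V(\cD)$.
\end{lemma}

The central step is that the focal design achieves the value of every feasible pair. The design does not depend on $x$, which is why part (a) needs no optimization.

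\begin{lemma}[No loss in bias]\label{lem:round}
If $(x,n)$ is $W$-feasible, then $\cH(\cF(n,W))\le\cH(x)$.
\end{lemma}

\begin{lemma}\label{lem:var}
Let $\nu=W\sum_in_i/N^2$. The design $\cF(n,W)$ has $V\le26.5\,\nu$ and $\Var J\le200N^2\nu$.
\end{lemma}

\section{Robustness}

Theorem~\ref{thm:main} treats bias and baseline variance separately, as \cite{BMP} does. We now account for the variance that interference adds, and adapt the design to two practical constraints.

\subsection{Mean squared error}

\begin{theorem}\label{thm:mse}
Every focal design satisfies
\[
\sqrt{R(\cF)}\le\frac{2L}N\cH(\cF)+(11B+29L)\sqrt\nu .
\]
Given $B>0$ and $L\le B$, one can find in polynomial time a focal design with $\sqrt{R(\cF)}\le26\sqrt{R(\cD)}$ for every plain procedure $\cD$. This remains true if the risk of $\cD$ is taken over linear outcomes only.
\end{theorem}

The competitors include the best clustering for every $K$. Up to a constant factor, this settles the bias--variance trade-off left open in \cite{BMP}.

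\subsection{Unequal treatment fractions}

The focal design treats each unit with probability $1/2$, while the designs of \cite{BMP} allow other fractions. The comparison with \eqref{eq:cluster} holds at every fraction, with the same constant.

\begin{proposition}\label{prop:q}
For every $q\in(0,1)$ there is a procedure, computed from $P$ in $O(N^3)$ operations, that treats each unit with probability $q$ and has $\cH\le\cH_K^*$ and $V\le27/\big(4q(1-q)K\big)$.
\end{proposition}

\subsection{Almost no loss in variance}

If a factor of $27$ in variance is too costly, the constant can be moved to the bias.

\begin{proposition}\label{prop:eps}
For $0<\epsilon\le1/4$, one can compute in polynomial time a procedure with
\[
V\le\frac{1+5\epsilon}K,\qquad \cH\le\frac{1+\ln(1+2/\epsilon)}{\epsilon}\,\cH_K^* .
\]
\end{proposition}

\section{Examples}

We report no simulations. Two graphs show that the bias comparison can be tight and that it can be very favorable.

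\subsection{The factor one cannot be improved}

Join all units to a single interference unit with equal weights. Then $P_{ij}=1/N$ and $\cH_K^*=N(1-1/K)$. Writing $\bar Z$ for the average treatment, every procedure has
\[
\cH(\cD)=N-\E\Big[\bar Z\sum_i\omega_i\Big]\ge N\big(1-\sqrt{V(\cD)}\big).
\]
If $V=O(1/K)$, the bias objective is therefore at least $(1-O(K^{-1/2}))\,\cH_K^*$.

\subsection{A graph with no good clusters and no pure exposures}

Take a $3$-regular expander on $N>45$ vertices with adjacency matrix $A$. The vertices are the experimental units. Each is joined to its three edges with weight $(1-\delta)/3$, and to one common interference unit with weight $\delta=N^{-1/2}$. Then
\[
P=(1-\delta)\big(\tfrac12I+\tfrac16A\big)+\tfrac\delta N\one\one^\top
\]
has spectral gap at least a constant $\lambda>0$. A plain procedure with correlation matrix $X$ satisfies
\[
\cH=\mathrm{Tr}\big((I-P)X\big)\ge\lambda\big(N-\one^\top X\one/N\big)\ge\lambda N(1-V).
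\]
By Lemma~\ref{lem:bias}, its risk is at least $\min(2B^2,\lambda^2L^2)$. Weighting by pure exposure does not help, since an exposure is pure only when $Z=\pm\one$.

Now take $W=1$ and $n_i=9$. Then $p_i\theta_j=\delta/N$, and $O_{ik}>0$ only for the at most nine units $k$ within distance two of $i$. Each list $\Lambda_i$ has nine units, so all these pairs conflict. Equations \eqref{eq:split}, \eqref{eq:excess} and \eqref{eq:base} below give $\cH(\cF)\le\delta N$. By Theorem~\ref{thm:mse}, the risk is $O((B^2+L^2)/N)$.

\appendix

\section{Proofs}\label{app}

\subsection{Useful lemmas}

\begin{lemma}[Sampling facts]\label{lem:facts}
In the focal design, let $D_l=\{i:l\in U_i\}$.
\begin{enumerate}
\item[(i)] We have $p(U_i)\le0.1$, $\;0.9p_i\le f_i\le p_i$, $\;p(D_l)\le0.1$ and $|D_l|\le1/(10p_l)$.
\item[(ii)] If $i\sim k$, then $i$ and $k$ are never both in $F$.
\item[(iii)] If $i\notin A$ and $k\ne i$, then $\P(i\in F\mid S\cap A=\emptyset)\ge f_i$ and $\P(k\in F\mid i\in F,\ S\cap A=\emptyset)\le p_k$.
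\end{enumerate}
\end{lemma}

\begin{proof}
All rates are at most $t\le1/20$, so $p(\Lambda_i)\le1/10$. Part (i) follows because $U_i\subseteq\Lambda_i$, $D_l\subseteq\Lambda_l$, and every $i\in D_l$ has $p_i\ge p_l$. If $i\sim k$, then $k\in U_i$ or $i\in U_k$, which gives (ii). In (iii), the first probability is $p_i\prod_{l\in U_i\setminus A}(1-p_l)$. The second conditioning event either forces $k\notin S$ or is independent of $\{k\in S\}$.
\end{proof}

\begin{lemma}[Diagonal bounds]\label{lem:diag}
Let $\Sigma$ be the covariance matrix of a random vector $\zeta\in\R^N$.
\begin{enumerate}
\item[(i)] There is a vector $n$ with $\Sigma\preceq\diag(n)$ and $\sum_in_i\le\frac\pi2\max_{y\in\{-1,1\}^N}y^\top\Sigma y$.
\item[(ii)] If $\Sigma\preceq\diag(n)$ with all $n_i>0$, then $\sum_i\Cov(\zeta_i,G)^2/n_i\le\Var G$ for every square-integrable $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
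Nesterov's theorem \cite{Nesterov} states that, for $\Sigma\succeq0$, the maximum of $\mathrm{Tr}(\Sigma M)$ over $M\succeq0$ with unit diagonal is at most $\frac\pi2\max_{y\in\{-1,1\}^N} y^\top\Sigma y$. Part (i) follows by semidefinite duality. For (ii), let $y_i=\Cov(\zeta_i,G)/n_i$ and $s=\sum_in_iy_i^2$. Then $s=\Cov(y^\top\zeta,G)\le\sqrt{s\Var G}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bias}}

Put $Y_i^0(z)=Y_i(z_i\one)$, so that $Y^0\in\cM(B,0)$. The positive and negative parts of $\omega_i$ each have mean $1/2$. Hence $\widehat\tau^0=\frac2N\sum_i\omega_iY_i^0$ is unbiased for $\tau$, with variance at most $4B^2V(\cD)$.

Since $|\omega_i|\,|e_i-Z_i|=|\omega_i|-\omega_ie_i$, we have $|\widehat\tau-\widehat\tau^0|\le2LJ/N$. This gives the upper bound on the bias. The upper bound on $R$ follows from Minkowski's inequality and $\sqrt{\E J^2}\le\E J+\sqrt{\Var J}$.

Conversely, for any $Y^0\in\cM(B,0)$, the outcomes $Y_i^0\pm L(z_i-e_i)$ are linear and lie in $\cM(B,L)$. They give $\widehat\tau=\widehat\tau^0\pm2LJ/N$, so the bias bound is attained. The average of their two mean squared errors is $\Var\widehat\tau^0+(2L/N)^2\E J^2$. Maximizing over $Y^0$ proves the lower bound. \qed

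\subsection{Proof of Lemma \ref{lem:round} (no loss in bias)}

We have $J=\sum_i|\omega_i|-\sum_jZ_j\sum_i\omega_iP_{ij}$. Step 4 of the design therefore minimizes $J$ among assignments that agree with $\xi$ on $F$, and it suffices to analyze one such assignment $Z'$.

If $A_j\cap F$ is nonempty, let $Z'_j=\xi_k$ for its first element $k$. Otherwise let $Z_j'$ be the sign of
\[
T_j=\sum_{i\notin A_j}\omega_iP_{ij},
\]
with $Z'_j=\xi_j$ if $T_j=0$. Since $j$ is first in $A_j$, the assignment $Z'$ agrees with $\xi$ on $F$.

Let $a_{ij}=\E[\omega_iZ'_j]$, so that $a_{jj}=1$. For $i\ne j$, put $r_{ij}=\min(P_{ij}/p_i,\theta_j)$. Then $P_{ij}=p_iu_{ij}+p_ir_{ij}$, and
\begin{equation}\label{eq:split}
\cH(\cF)\le\sum_j\sum_{i\ne j}p_iu_{ij}(1-a_{ij})+\sum_j\sum_{i\ne j}p_ir_{ij}(1-a_{ij}).
\end{equation}
We show that each of these two sums is at most the same sum with $x_{ij}$ in place of $1-a_{ij}$.

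Write $k\prec_j i$ if $k$ precedes $i$ in the ordering for $j$. The signs are independent of one another and of $F$. For $i\in A_j$, Lemma~\ref{lem:facts}(ii) and (iii) thus give
\begin{equation}\label{eq:head}
a_{ij}=\P(i\text{ is first in }A_j\cap F\mid i\in F)\ \ge\ 1-\sum_{k\prec_ji,\ k\not\sim i}p_k\ \ge\ 1-5t\ \ge\ \tfrac34 .
\end{equation}

\textbf{The part above the threshold.} If $u_{ij}>0$ then $i\in A_j$, and if $k\prec_ji$ then $u_{ij}=\min(u_{ij},u_{kj})$. Hence \eqref{eq:head} yields
\begin{equation}\label{eq:excess}
\sum_j\sum_{i\ne j}p_iu_{ij}(1-a_{ij})\le\sum_{i<k,\ i\not\sim k}p_ip_kO_{ik}\le\sum_ip_i\sum_{k\ne i,\ k\notin\Lambda_i}p_kO_{ik}.
\end{equation}
We claim that, for each $i$,
\begin{equation}\label{eq:knap}
\sum_{k\ne i,\ k\notin\Lambda_i}p_kO_{ik}\le\sum_{k\ne i}p_kO_{ik}(1-c_{ik}^2).
\end{equation}
Note that $c_{ik}\in[0,1]$, so this is clear if $\Lambda_i$ contains all other units. Otherwise \eqref{eq:feas} gives $\sum_{k\ne i}p_kc_{ik}^2\le tW=1/20\le p(\Lambda_i)$. Let $o=\min_{k\in\Lambda_i}O_{ik}$. For every $k\ne i$, the product of $O_{ik}-o$ and $\one\{k\in\Lambda_i\}-c_{ik}^2$ is nonnegative. Therefore
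\[
\sum_{k\ne i}p_kO_{ik}\big(\one\{k\in\Lambda_i\}-c_{ik}^2\big)\ge o\sum_{k\ne i}p_k\big(\one\{k\in\Lambda_i\}-c_{ik}^2\big)\ge0,
\]
which is \eqref{eq:knap}.

For every $j$ we have $1-c_{ik}^2\le2(1-c_{ik})\le2W(x_{ij}+x_{kj})$. Expand $O_{ik}$ and use the symmetry between $i$ and $k$. The right side of \eqref{eq:excess} is then at most
\[
4W\sum_j\sum_i\sum_{k\ne i}p_ip_k\min(u_{ij},u_{kj})\,x_{ij}\le4W\sum_jp(A_j)\sum_{i\ne j}p_iu_{ij}x_{ij}\le\sum_j\sum_{i\ne j}p_iu_{ij}x_{ij}.
\]
Here we used that $x_{jj}=0$, that $u_{kj}=0$ for $k\notin A_j$, and that $4W\cdot5t=1$.

\textbf{The part below the threshold.} Fix $j$, and write $r_i=r_{ij}$, $\theta=\theta_j$ and $\rho^2=\sum_{i\ne j}p_ir_i^2$. By Cauchy--Schwarz and \eqref{eq:feas}, $\sum_{i\ne j}p_ir_i(1-x_{ij})\le\rho\sqrt t$. It is therefore enough to prove
\begin{equation}\label{eq:base}
\sum_{i\ne j}p_ir_ia_{ij}\ge\rho\sqrt t .
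\end{equation}
This is trivial if $\theta=0$, so assume $\theta>0$. The units of $A_j\setminus\{j\}$ and the first unit outside $A_j$ all have $r_i=\theta$. Their total rate exceeds $5t-p_j\ge4t$, so $\rho^2\ge4t\theta^2$. With $\sigma^2=\theta^2+3\rho^2$ and $t\le 1/20$, we obtain
\begin{equation}\label{eq:sigma}
\sigma^2\le\Big(\frac1{4t}+3\Big)\rho^2\le\frac{0.4\,\rho^2}{t}.
\end{equation}

Split $\rho^2=h+g$, where $h$ sums over $A_j\setminus\{j\}$ and $g$ over the units outside $A_j$. By \eqref{eq:head}, the first group contributes at least $\frac34h/\theta\ge\frac34h/\sigma$ to the left side of \eqref{eq:base}.

Outside $A_j$ we have $p_ir_i=P_{ij}$, so the second group contributes $\E[T_jZ_j']$. Given $S$, if $A_j\cap F\ne\emptyset$ then $Z_j'$ is a fair sign independent of $T_j$. Let $\mathcal E$ be the event $S\cap A_j=\emptyset$, which has probability at least $3/4$. Then
\[
\E[T_jZ_j']=\E\big[|T_j|\,\one\{A_j\cap F=\emptyset\}\big]\ge\tfrac34\,\E\big[|T_j|\ \big|\ \mathcal E\big].
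\]
Write $T_j=\sum_{i\notin A_j}\xi_i\one\{i\in F\}\,y_i$, where $y_i=P_{ij}/f_i\in[r_i,\,r_i/0.9]$. By Lemma~\ref{lem:facts}(iii), with all sums taken outside $A_j$,
\begin{align*}
\mu_2:=\E[T_j^2\mid\mathcal E]&=\sum_i\P(i\in F\mid\mathcal E)\,y_i^2\ \ge\ \sum_i\frac{p_i^2r_i^2}{f_i}\ \ge\ g,\\
\mu_4:=\E[T_j^4\mid\mathcal E]&\le\sum_i\P(i\in F\mid\mathcal E)\,y_i^2\Big(y_i^2+3\sum_{k\ne i}p_ky_k^2\Big)\ \le\ \frac{\mu_2\,\sigma^2}{0.81}.
\end{align*}
If $g>0$, H\"older's inequality gives $\E[|T_j|\mid\mathcal E]\ge\mu_2^{3/2}/\mu_4^{1/2}\ge0.9\,g/\sigma$. The last bound is trivial if $g=0$.

Adding the two groups and using \eqref{eq:sigma}, the left side of \eqref{eq:base} is at least
\[
\frac{0.675\,\rho^2}{\sigma}\ge\frac{0.675}{\sqrt{0.4}}\,\rho\sqrt t\ge\rho\sqrt t .
\]
This proves the lemma. Inequalities \eqref{eq:split}, \eqref{eq:excess} and \eqref{eq:base} did not use $x$, so they hold for every focal design. \qed

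\subsection{Proof of Lemma \ref{lem:var}}

Let $\Phi=\sum_i1/p_i=20N^2\nu$.

\textbf{Variance without interference.} Write $Y_i=\alpha_i+\beta_iZ_i$ with $|\alpha_i|+|\beta_i|\le1$. Then $\Var(\omega_iY_i)\le1/f_i$. Given $S$, the terms $\omega_iY_i$ are independent with means $\beta_i\one\{i\in F\}/f_i$. For $i\ne k$ it follows that
\[
\Cov(\omega_iY_i,\omega_kY_k)=\beta_i\beta_k\Big(\frac{\P(i,k\in F)}{f_if_k}-1\Big).
\]
If $i\sim k$, the bracket equals $-1$. There are at most $2\sum_l|D_l|\le\Phi/5$ such ordered pairs. Otherwise the bracket equals $\prod_{l\in U_i\cap U_k}(1-p_l)^{-1}-1$, which lies between $0$ and $\frac{10}9p(U_i\cap U_k)$. These brackets sum to at most $\frac{10}9\sum_lp_l|D_l|^2\le\Phi/90$. Altogether,
\[
N^2V\le\Big(\frac{10}9+\frac15+\frac1{90}\Big)\Phi\le26.5\,N^2\nu .
\]

\textbf{Variance of $J$.} By Step 4 of the design, $J=J(\omega)$, where
\[
J(\omega)=\min\Big\{\sum_i\big(|\omega_i|-\omega_i(Pz)_i\big):\ z\in\{-1,1\}^N,\ \omega_iz_i\ge0\text{ for all }i\Big\}.
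\]
If $\omega^0$ is obtained from $\omega$ by setting the coordinates in a set $Q$ to zero, then
\begin{equation}\label{eq:lip}
0\le J(\omega)-J(\omega^0)\le2\sum_{j\in Q}\big(|\omega_j|+|(P^\top\omega^0)_j|\big).
\end{equation}
The first inequality holds because each summand is nonnegative and $\omega^0$ imposes fewer constraints. For the second, take a minimizer for $\omega^0$ and flip coordinates in $Q$ as $\omega$ requires.

The variable $J$ is a function of the independent variables $\xi_l\one\{l\in S\}$. Let $J^{(l)}$ be its value when $l$ is deleted from $S$. This does not depend on the $l$th variable, so the Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives $\Var J\le\sum_l\E(J-J^{(l)})^2$.

The difference vanishes unless $l\in S$. In that case, the two weight vectors agree outside $Q_l=S\cap(\{l\}\cup D_l)$. Let $\omega^0$ be their common part, and apply \eqref{eq:lip} to both vectors. This gives
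\[
|J-J^{(l)}|\le2\sum_{j\in Q_l}\big(1/f_j+|(P^\top\omega^0)_j|\big).
\]
The vector $\omega^0$ vanishes on $\{l\}\cup D_l$. Given $Q_l$, any other unit $i$ is focal with probability at most $p_i$, and the signs are independent. Hence
\[
\E\big[(P^\top\omega^0)_j^2\mid Q_l\big]\le\Gamma_j^2:=\sum_i\frac{P_{ij}^2}{0.81\,p_i}.
\]
Put $b_j=1/f_j+\Gamma_j$. Minkowski's inequality, Cauchy--Schwarz and $p(D_l)\le0.1$ give
\[
\E(J-J^{(l)})^2\le4\,\E\Big[\one\{l\in S\}\,|Q_l|\sum_{j\in Q_l}b_j^2\Big]\le4p_l\Big(1.1\,b_l^2+2.1\sum_{j\in D_l}p_jb_j^2\Big).
\]
Summing over $l$ and using $p(U_j)\le0.1$, we get $\Var J\le5.24\sum_jp_jb_j^2$.

Finally, $\sum_jp_j/f_j^2\le\Phi/0.81$. Also $\sum_jp_j\Gamma_j^2\le t\Phi/0.81$, because $p_j\le t$ and $\sum_jP_{ij}^2\le1$. Thus $\sum_jp_jb_j^2\le(1+\sqrt t)^2\Phi/0.81\le1.85\,\Phi$, and $\Var J\le10\,\Phi$. \qed

\subsection{Proof of Lemma \ref{lem:relax}}

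Let $\delta_{ij}=1-\E[\omega_iZ_j]=2\,\E[|\omega_i|\one\{Z_i\ne Z_j\}]$ and $x_{ij}=\min(1,\delta_{ij})$. Then $x$ has entries in $[0,1]$ and zero diagonal, and $\cH(x)\le\cH(\cD)$.

\textbf{Plain procedures.} Here $\delta_{ij}=1-X_{ij}=2\P(Z_i\ne Z_j)/(1-m^2)$. This is a pseudometric, and so is $x$. For $W=1$, the triangle inequality gives $c_{ik}\le1-x_{ik}=(X_{ik})_+$.

For every sign vector $y$ we have $y^\top Xy=(1-m^2)\Var(y^\top\omega)\le N^2V(\cD)$. Apply Lemma~\ref{lem:diag} to the standardized treatments. Part (i) provides $n$ with $n_i\ge X_{ii}=1$ and the required sum. Part (ii) gives $\sum_iX_{ij}^2/n_i\le1$ for all $j$, which implies both constraints in \eqref{eq:feas}.

\textbf{Bounded weights.} Let $\Sigma$ and $\Sigma'$ be the covariance matrices of $(\omega_i)$ and $(|\omega_i|)$. The outcomes $Y_i=y_i$ and $Y_i=y_iz_i$ show that both quadratic forms are at most $N^2V(\cD)$ on sign vectors. Let $n$ be four times the sum of the two vectors from Lemma~\ref{lem:diag}(i). Then $\sum_in_i\le4\pi N^2V(\cD)$, $\;n_i\ge4\Sigma_{ii}\ge1$, and $\Sigma,\Sigma'\preceq\diag(n/4)$. Lemma~\ref{lem:diag}(ii) with $G=Z_j$ gives the first constraint.

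If $Z_i\ne Z_k$, then one of them differs from $Z_j$. So, for every $j$,
\[
1+\Sigma'_{ik}-\Sigma_{ik}=2\,\E\big[|\omega_i\omega_k|\one\{Z_i\ne Z_k\}\big]\le W(\delta_{ij}+\delta_{kj}).
\]
If $c_{ik}>0$, the maximizing $j$ has $x_{ij}=\delta_{ij}$ and $x_{kj}=\delta_{kj}$. Therefore $c_{ik}\le|\Sigma_{ik}|+|\Sigma'_{ik}|$ in all cases.

Both $\omega_i$ and $|\omega_i|$ have variance at most $\E\omega_i^2\le W$. By Lemma~\ref{lem:diag}(ii), the sums $\sum_k\Sigma_{ik}^2/n_k$ and $\sum_k(\Sigma'_{ik})^2/n_k$ are each at most $W/4$. The second constraint follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}

An optimal balanced clustering gives a $1$-feasible pair with $n_i=N/K$ and value $\cH_K^*$. Lemmas~\ref{lem:round} and~\ref{lem:var} prove the bounds in (a). Computing the overlaps takes $O(N^3)$ operations, and the other steps take $O(N^2\log N)$.

For (b), minimize $\cH(x)$ over $1$-feasible pairs with $\sum_in_i\le\frac\pi2N^2v$. For (c), minimize it over $W$-feasible pairs with $\sum_in_i\le4\pi N^2v$. The partition into singletons is feasible in both cases. By Lemma~\ref{lem:relax}, each minimum is at most the stated infimum.

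Both programs are convex. Indeed, $c_{ik}$ is a nonnegative convex function of $x$, and $c^2/n$ is jointly convex and nondecreasing in $c\ge0$. The variables range over a bounded polytope, on which the constraint functions have Lipschitz constants polynomial in $N$ and $W$. The ellipsoid method \cite{GLS} therefore finds, in the stated time, a point of this polytope that has value at most $\varepsilon$ above the minimum and violates \eqref{eq:feas} by a factor of at most $1.001$.

Multiplying $n$ by $1.001$ restores \eqref{eq:feas}. Lemmas~\ref{lem:round} and~\ref{lem:var} finish the proof, since $26.5\cdot1.001\cdot\frac\pi2<42$ and $26.5\cdot1.001\cdot4\pi<334$. \qed

\subsection{Proof of Theorem \ref{thm:mse}}

The first claim follows from Lemmas~\ref{lem:bias} and~\ref{lem:var}, because $2\sqrt{26.5}<11$ and $2\sqrt{200}<29$. For the second, minimize the convex function
\[
\Psi(x,n)=\Big(\frac{2L}N\cH(x)\Big)^2+\frac{8B^2}{\pi N^2}\sum_in_i
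\]
over $1$-feasible pairs. By Lemmas~\ref{lem:relax} and~\ref{lem:bias}, the minimum is at most the risk of any plain procedure, even over linear outcomes. Lemma~\ref{lem:round} and Cauchy--Schwarz give
\[
\sqrt{R(\cF(n,1))}\le\frac{2L}N\cH(x)+40B\sqrt\nu\le\sqrt{(1+200\pi)\,\Psi(x,n)}\le25.1\sqrt{\Psi(x,n)} .
\]
Comparison with the single-cluster pair shows that we may assume $\sum_in_i\le N^2$. Since $\Psi\ge B^2/N$, the minimum can be approximated within a factor of $1.01$ in polynomial time, as above. \qed

\subsection{Proof of Proposition \ref{prop:q}}

Construct $F$ as in Theorem~\ref{thm:main}(a), but let $\xi_i=1$ with probability $q$. Use the weights
\[
\omega_i=\frac{\one\{i\in F\}}{f_i}\cdot\frac{\xi_i-m}{1-m^2}.
\]
Let $Z_j=\xi_k$ for the first $k\in A_j\cap F$, and $Z_j=\xi_j$ if there is none. This is a procedure, and it treats each unit with probability $q$.

Now $a_{ij}=\E[\omega_iZ_j]$ satisfies \eqref{eq:head} for $i\in A_j$ and is zero for $i\notin A_j$. Let $x$ come from an optimal clustering. The bound on the first sum in \eqref{eq:split} is unchanged. For the second, suppose $\theta_j>0$. Then $p(A_j\setminus\{j\})\ge3t$, while the cluster of $j$ has total rate $t$. Hence
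\[
\sum_{i\ne j}p_ir_{ij}a_{ij}\ge\tfrac94t\theta_j\ge\sum_{i\ne j}p_ir_{ij}(1-x_{ij}),
\]
and $\cH\le\cH_K^*$.

In the first part of the proof of Lemma~\ref{lem:var}, the covariances are unchanged. The bound on each diagonal term is multiplied by $1/(1-m^2)=1/(4q(1-q))\ge1$. This gives the bound on $V$. \qed

\subsection{Proof of Proposition \ref{prop:eps}}

We apply the rounding of Calinescu, Karloff and Rabani \cite{CKR}, using only the measured units as centers.

Minimize $\cH(x)$ over pseudometrics $x\le1$ with $\sum_k(1-x_{ik})\le N/K$ for all $i$. This linear program has value at most $\cH_K^*$. Each ball $\mathcal N_i=\{k:x_{ik}\le2\epsilon\}$ has at most $N/(K(1-2\epsilon))\le(1+4\epsilon)N/K$ elements.

Sample a set $S$ by including each unit independently with probability $p=\min(1,K/(\epsilon N))$. Order $S$ uniformly at random, and draw a radius $r$ uniformly from $[0,\epsilon]$. Each unit joins the cluster of the first center in $S$ within distance $r$, and is a singleton if there is none. Give the clusters independent fair treatments, and let $\omega_i=Z_i\one\{i\in S\}/p$.

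Without interference, $\omega_iY_i=\one\{i\in S\}(\alpha_iZ_i+\beta_i)/p$. Each such term has variance at most $1/p$. For $i\ne k$, the covariance is $\alpha_i\alpha_k\P(i,k\text{ share a cluster}\mid i,k\in S)$, which vanishes unless $k\in\mathcal N_i$. Therefore
\[
N^2V\le\sum_i\big(1/p-1+|\mathcal N_i|\big)\le(1+5\epsilon)N^2/K .
\]

Next, $1-\E[\omega_iZ_j]$ is the probability that $i$ and $j$ are separated, given $i\in S$. We claim that it is at most $x_{ij}\epsilon^{-1}(1+\ln(1+2/\epsilon))$. This is trivial if $x_{ij}>\epsilon$. Otherwise, only centers in $\mathcal N_i$ can capture $i$ or $j$. Fix $S\ni i$, and sort the centers in $\mathcal N_i$ by their distance to the set $\{i,j\}$.

Some center captures $i$, so separation requires that the first center to capture either unit captures exactly one. For the $\ell$th closest center to do so, $r$ must lie in an interval of length at most $x_{ij}$, and this center must precede the $\ell-1$ closer ones. This has probability at most $x_{ij}/(\epsilon\ell)$. Summing over $\ell$ gives the bound $x_{ij}\epsilon^{-1}(1+\ln|S\cap\mathcal N_i|)$.

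Since $\E[\,|S\cap\mathcal N_i|\mid i\in S]\le1+2/\epsilon$, Jensen's inequality proves the claim. Multiplying by $P_{ij}$ and summing gives the bound on $\cH$. \qed

\subsection{Proof of Proposition \ref{prop:hard}}

We use the following consequence of the main theorem of \cite{RST}, in the form for regular graphs given in \cite{WAPL}. Under the Small-Set Expansion Hypothesis there is $c>0$ such that, for every $K\ge2$ and all sufficiently small $\eta>0$, it is NP-hard to distinguish these two cases for a regular graph:
\begin{itemize}
\item Some partition into $K$ equal parts cuts at most a $2\eta$ fraction of the edges.
\item Every set containing between $1/10$ and $9/10$ of the vertices cuts at least a $c\sqrt\eta$ fraction of the edges.
\end{itemize}

Choose $K\ge4C$, and then $\eta$ with $4C\eta<c\sqrt\eta$. Given a $d$-regular graph, let its vertices be the experimental units and its edges the interference units, with unit weights. Each edge $ij$ contributes $1/(2d)$ to $P_{ij}$ and to $P_{ji}$. In the first case, therefore, $\cH_K^*\le\eta N$.

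Let $\phi(Z)$ be the fraction of edges cut by $Z$. A plain procedure with $q=1/2$ has $\cH(\cD)=N\,\E\phi(Z)$ and $\E\bar Z^2\le V(\cD)$. In the first case, the supposed algorithm gives $\E\phi(Z)\le C\eta$ and $\E\bar Z^2\le1/4$. By Markov's inequality, with probability at least $1/4$ its sample has both $|\bar Z|\le0.8$ and $\phi(Z)\le4C\eta$.

No such assignment exists in the second case. Checking the sample thus distinguishes the two cases in randomized polynomial time, a contradiction. \qed

\end{document}
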